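\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\x{\mathbf{x}}\def\w{\mathbf{w}}\def\bc{\mathbf{c}}\def\ba{\mathbf{a}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\z{\mathbf{z}}\def\e{\mathbf{e}}
\def\bb{\mathbf{b}}\def\p{\mathbf{p}}\def\q{\mathbf{q}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\cL{\mathcal{L}}\def\cE{\mathcal{E}}\def\cW{\mathcal{W}}
\def\Lh{\widehat{\mathcal{L}}}\def\Sh{\widehat{S}}\def\ch{\widehat{\mathbf{c}}}
\def\ah{\widehat{\mathbf{a}}}\def\zh{\widehat{\mathbf{z}}}
\def\OPT{\mathrm{OPT}}\def\Reg{\mathrm{Reg}}

\title{The Memory Needed for One-Pass AUC Optimization\\ at a Given Effective Rank}
\author{Claude}
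\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Jin, Zhu and Zhou (2013) optimize the pairwise square loss for AUC in one pass by sketching the class covariance matrices. In dimension $d$, with effective rank $r$ and $T$ examples, their analysis needs $O(dr\epsilon^{-2}\ln(dT))$ real numbers for relative error $\epsilon$, and leaves an additive error of order $\sqrt T$. We give an algorithm that keeps $O(dr(\epsilon^{-1/2}+\ln(1/\lambda)))$ \emph{bits} and a few counters, where $\lambda$ is the regularization parameter. For any order of the data, its cumulative loss is at most $1+\epsilon$ times the optimum plus $O(\lambda^{-1}\ln(1/\epsilon))$. We prove that every algorithm needs $\Omega(dr(\epsilon^{-1/2}+\ln(1/(\lambda r))))$ bits when $r/\sqrt\epsilon\le d$, and that the additive term is optimal even with unlimited memory. The effective rank never exceeds $1/\lambda$, and the two memory bounds match up to a constant as soon as, say, $r\le\lambda^{-0.99}$.
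\end{abstract}

\noindent\textbf{Keywords:} AUC optimization, online learning, effective rank, matrix sketching, memory lower bounds

\section{Introduction}

The area under the ROC curve (AUC) is a standard criterion for scoring functions on imbalanced data; see \citet{YY22} for a survey. Its surrogate losses compare each new instance with all earlier instances of the other class. A learner that reads the data once must therefore decide what to remember. In this work we ask how much it has to remember for the pairwise square loss.

\citet{Zhao11} and \citet{Kar13} keep a buffer of sampled instances. The OPAUC algorithm of \citet{Gao13} keeps the class means and covariance matrices instead. For high-dimensional data, their main theorem replaces the covariance matrices by Gaussian sketches. If the effective rank is $r$, sketches of rank $O(r\epsilon^{-2}\ln(dT))$ add an $O(\epsilon)$ fraction of the optimal loss to an $O(\sqrt T)$ bound. Later algorithms need only $O(d)$ numbers and attain fast rates \citep{Ying16,Liu18,LY21}, but they assume i.i.d.\ examples. For arbitrary sequences, \citet{Luo25} obtain logarithmic regret for a hinge-type surrogate with full covariance matrices.

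A related line of work uses the Frequent Directions sketch \citep{Lib13,GLPW16} for ridge regression \citep{SP21,Dic20}. Closest to us, \citet{SP21} show that the error of the final solution is inversely proportional to the rank of the sketch. These regression results count real numbers, concern a single output rather than regret, and come without a lower bound for general algorithms.

We improve the theorem of \citet{Gao13} in three ways. First, the dependence on accuracy falls from $\epsilon^{-2}$ to $\epsilon^{-1/2}$, and this term is paid in bits rather than real numbers. Second, the horizon $T$ disappears from the additive error and, except for counters, from the memory. Third, the guarantee concerns the true losses of the iterates, whereas theirs concerns the sketched losses. We also prove lower bounds for both terms of the memory and for the additive error. In particular, the $O(d)$ memory of the stochastic methods is unattainable when the order of the data is arbitrary.

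Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:alg} describes the algorithm. The theorems are stated in Section~\ref{sec:thm} and proved in Section~\ref{sec:pf}. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Throughout, $0<\lambda\le1$ and $\kappa=4+\lambda$.

A sequence $(\x_1,y_1),\dots,(\x_T,y_T)$ with $\x_t\in\R^d$, $|\x_t|\le1$ and $y_t=\pm1$ is fixed in advance. The learner chooses $\w_t$ before it sees $(\x_t,y_t)$. Call round $t$ \emph{active} if $I_t=\{i<t:y_i\ne y_t\}$ is nonempty. Following \citet{Gao13}, the loss is zero in inactive rounds, and otherwise
\begin{align}
\cL_t(\w)&=\frac\lambda2|\w|^2+\frac1{2|I_t|}\sum_{i\in I_t}\big(1-y_t(\x_t-\x_i)^\top\w\big)^2\notag\\
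&=\frac\lambda2|\w|^2+\frac12(1-\ba_t^\top\w)^2+\frac12\w^\top S_t\w .\label{eq:loss}
\end{align}
Here $\bc_t$ and $S_t$ are the mean and covariance matrix of $(\x_i)_{i\in I_t}$, and $\ba_t=y_t(\x_t-\bc_t)$. Let $\w_*$ minimize $\sum_t\cL_t$, and put
\[
\OPT=\sum\nolimits_t\cL_t(\w_*),\qquad \Reg=\sum\nolimits_t\cL_t(\w_t)-\OPT .
\]

We may assume that the number $T'$ of active rounds is positive. In an active round, $\cL_t$ is nonnegative and its Hessian lies between $\lambda I$ and $\kappa I$, so $|\nabla\cL_t|^2\le2\kappa\cL_t$. Also $\cL_t(\mathbf0)=1/2$, and $1\le|1-\ba_t^\top\w|+2|\w|\le\sqrt{2(1+4/\lambda)\cL_t(\w)}$. Hence
\begin{equation}\label{eq:basic}
\lambda T'/10\le\OPT\le T'/2,\qquad \lambda T'|\w_*|^2\le2\,\OPT ,
\end{equation}
and $\w_*$ lies in $\cW=\{\w:|\w|\le\lambda^{-1/2}\}$.

The \emph{effective rank} of a positive semi-definite (PSD) matrix $S$ with eigenvalues $\nu_i$ is $r(S,\lambda)=\sum_i\nu_i/(\lambda+\nu_i)$. It is at most the rank of $S$ and at most $\tr(S)/\lambda$. A sequence is \emph{$r$-admissible} if, in every prefix, both class covariance matrices have effective rank at most $r$. This is the assumption of \citet{Gao13}. Every sequence is $(1/\lambda)$-admissible, so we take $1\le r\le1/\lambda$.

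A learner \emph{uses $M$ bits} if the state it carries from one round to the next is always described by $M$ bits. Within a round it may compute with real numbers. Our lower bounds also give it the round number and a read-only random string for free.

We use the following inequality of \citet[Theorem 3.5]{Pin94}. If $Z$ is a sum of martingale differences in a Hilbert space, whose norms are bounded by constants $b_j$ with $\sum_jb_j^2\le b^2$, then
\begin{equation}\label{eq:pin}
\Pr[|Z|\ge s]\le2\exp(-s^2/(2b^2)).
\end{equation}
Finally, a vector in $\mathbb Z^D$ of norm at most $\alpha\sqrt D$ can be stored in $O(D\ln(2+\alpha))$ bits: use a self-delimiting binary code for each entry and apply Jensen's inequality. To \emph{truncate to grid $g$} means to round every entry toward zero to a multiple of $g$.

\section{The QOPAUC Approach}\label{sec:alg}

Our algorithm, QOPAUC (Quantized OPAUC), keeps a summary of each class that returns estimates $\ch$ and $\Sh$ of the class mean and covariance matrix. The analysis asks only two things of the error $\Sh-S$. It should be bounded below by a fixed fraction of $-\lambda I$, and it should be of order $\sqrt\epsilon\lambda$ on the single vector $\w_*$. We secure the first property with $O(r)$ accurate vectors, and the second with $O(r/\sqrt\epsilon)$ coarse ones.

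Given $r$, an accuracy $0<\epsilon\le1/2$ and a confidence parameter $0<\delta<1$, set
\[
\Lambda=\ln\frac6\delta,\quad \rho=\frac{\epsilon\lambda^2}{10^4},\quad k=\lceil26r\rceil,\quad
\tau=\Big\lceil12k\sqrt{\Lambda/\epsilon}\Big\rceil,\quad Q=\Big\lceil\frac{144}{\rho^2}\ln\frac4{\rho\delta}\Big\rceil .
\]

\paragraph{Thinning the Stream.}
Rounding errors accumulate along a stream, so we never give a sketch more than $Q^2$ instances. The summary of a class runs copies $j=0,1,2,\dots$ of the sketch described below. Copy $0$ receives the first $Q^2$ instances of the class, and supplies the estimates while the class count is at most $Q^2$.

For $j\ge1$, cut the instances of the class into consecutive blocks of length $Q^j$. In each of the blocks $2,\dots,Q^2$, an independent uniform position is drawn when the block begins, and that instance is passed to copy $j$ on arrival. Copy $j$ supplies the estimates while the class count lies in $(Q^{j+1},Q^{j+2}]$. A copy is deleted when its period ends, so at most two copies per class exist at any time.

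\paragraph{Keeping the Leading Directions.}
Let $\x'_1,\x'_2,\dots$ be the instances received by one copy. It stores the sum of their truncations to grid $\rho/\sqrt d$. Let $\ch_{(n)}$ be the average of the first $n$ truncations, with $\ch_{(0)}=\mathbf 0$. It also stores $Y_n\in\R^{d\times(k-1)}$, with $Y_0=0$. On receiving $\x'_n$, it forms $\zh_n=\sqrt{(n-1)/n}\,(\x'_n-\ch_{(n-1)})$ and the eigendecomposition
\[
Y_{n-1}Y_{n-1}^\top+\zh_n\zh_n^\top=\sum\nolimits_{i=1}^k\sigma_i\bv_i\bv_i^\top,\qquad\sigma_1\ge\dots\ge\sigma_k\ge0,
\]
where $\sigma_i=0$ and $\bv_i=\mathbf0$ for $i>d$. Put $\mu_n=\sigma_k$. Then $Y_n$ is the matrix with columns $\sqrt{\sigma_i-\mu_n}\,\bv_i$, $i<k$, truncated to grid $\rho/(4Q\sqrt{dk})$.

This is Frequent Directions in finite precision. As in \citet{Hua18}, the part it removes is sketched again: each of $\bv_1,\dots,\bv_k$ is sent $\lfloor\mu_n/\rho\rfloor$ times to a tree owned by the copy. If $\widehat R$ is the current output of that tree, the estimates are
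\[
\ch=\ch_{(n)},\qquad \Sh=(Y_nY_n^\top+\rho\widehat R)/n .
\]

\paragraph{Compressing the Remainder.}
The tree is built from a procedure $\textsc{Compress}(A,q,h)$, where $A\neq0$ is PSD, $q\ge1$ is an integer and $0<h\le1$.
\begin{enumerate}
\item Let $A=\sum_i\nu_i\bv_i\bv_i^\top$ be an eigendecomposition, $\theta=\tr(A)/q$ and $s_i=\sum_{j\le i}\nu_j/\theta$. Draw $U$ uniformly from $[0,1)$, set $n_i=\lfloor U+s_i\rfloor-\lfloor U+s_{i-1}\rfloor$, and drop the indices with $n_i=0$.
\item Let $Z$ have columns $n_i\bv_i$. Round its entries, independently and without bias, to adjacent multiples of $g=h/(36\sqrt d)$. Repeat this step until the result $\widehat Z$ satisfies $\|\widehat Z-Z\|\le h/9$.
\item Store the $n_i$ and the columns $\widehat Z_i$. They represent $\widehat A=\theta\sum_in_i\widehat Z_i\widehat Z_i^\top/|\widehat Z_i|^2$.
\end{enumerate}

The tree receives unit vectors $\bu_1,\bu_2,\dots$. Its nodes are the pairs $(\ell,m)$ with $\ell\ge0$ and $1\le m\le2\tau^2$, and node $(\ell,m)$ covers the indices in $((m-1)2^\ell,m2^\ell]$. A node is a leaf if $\ell=0$ or $m>\tau^2$. Otherwise its children are $(\ell-1,2m-1)$ and $(\ell-1,2m)$. The leaves partition the positive integers.

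The input of a leaf is $2^\ell\bu_i\bu_i^\top$, where $i$ is drawn uniformly from its range when the range begins. The input of any other node is the sum of its children's outputs. A node with input $A$ has output
\[
\textsc{Compress}(A,q_m,1/m),\qquad q_m=\lceil\tau m^{-1/4}\rceil ,
\]
which is computed as soon as $A$ is available. After $N$ vectors, a node is \emph{complete} if $m2^\ell\le N$, and \emph{live} if it is complete and its parent is not. We keep only the outputs of the live nodes and of the current leaf. The matrix $\widehat R$ is the sum of the outputs of the live nodes.

\paragraph{Updating the Classifier.}
Let $\Lh_t$ be the function \eqref{eq:loss} with $\bc_t,S_t$ replaced by the estimates for class $-y_t$. Algorithm~\ref{alg} takes an implicit gradient step \citep{KB10} on this function.

\begin{algorithm}[ht]
\caption{The QOPAUC Algorithm}\label{alg}
\textbf{Input}: $\lambda,r,\epsilon,\delta$ and an initial inverse stepsize $\beta_1\in[2\kappa,\bar\beta]$, where $\bar\beta=4\kappa/\epsilon$.\\
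\textbf{Initialization}: $\w_1=\mathbf0$, $\beta=\beta_1$, and two empty summaries.
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Output $\w_t$ and receive $(\x_t,y_t)$
\IF{round $t$ is active}
\STATE $\bv=\arg\min_{\w\in\cW}\ \Lh_t(\w)+\frac\beta2|\w-\w_t|^2$
\STATE Let $\w_{t+1}$ be $\bv$ truncated to grid $\rho/(\bar\beta\sqrt d)$, and set $\beta\leftarrow\min\{\beta+\lambda/2,\bar\beta\}$
\ELSE
\STATE $\w_{t+1}=\w_t$
\ENDIF
\STATE Pass $\x_t$ to the summary of class $y_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Remark.}
The shape of the tree, with geometrically decreasing capacities above a sampler, is borrowed from the quantile sketch of \citet{KLL16}. Unbiased rounding of a spectrum appears in \citet{Ben19} and \citet{HLZZ21}. All matrices are handled through factors with $O(\tau)$ columns, so the scratch space within a round is $O(d\tau)$ real numbers. We have not optimized the running time.

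\section{Main Theoretical Results}\label{sec:thm}

We begin with the guarantee for Algorithm~\ref{alg}, which is proved in Section~\ref{pf:main}.

\begin{theorem}\label{thm:main}
QOPAUC uses
\[
O\Big(dr\Big(\sqrt{\ln(2/\delta)/\epsilon}+\ln(1/\lambda)\Big)+\ln T\Big)
\]
bits. On every $r$-admissible sequence, the following bounds hold with probability at least $1-\delta$, and also in expectation.
\begin{itemize}
\item[(a)] If $\beta_1=2\kappa$, then
\[
\Reg\le\epsilon\,\OPT+\frac{16}\lambda\ln\frac2\epsilon .
\]
\item[(b)] If $|\w_*|\le B$, $\OPT\le TL^*$ and $\beta_1=\min\{\kappa+\sqrt{\kappa^2+2\kappa TL^*/B^2},\ \bar\beta\}$, then
\[
\Reg\le\epsilon\,\OPT+2\kappa B^2+B\sqrt{2\kappa TL^*}.
\]
\end{itemize}
\end{theorem}

Part (b) corresponds to Theorem 4 in the arXiv version of \citet{Gao13}. That theorem bounds the distance between $\OPT$ and the cumulative \emph{sketched} loss by $2\epsilon TL^*+2\kappa B^2+B\sqrt{2\kappa TL^*}$. For instance, an $O(\sqrt T)$ bound calls for $\epsilon=T^{-1/2}$. Their analysis then needs rank of order $rT\ln(dT)$, and ours needs rank $O(rT^{1/4})$. Part (a) requires no knowledge of $T$, $B$ or $L^*$.

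The next theorem applies to all learners, whether or not they form a sketch. It is proved in Section~\ref{pf:mem}.

\begin{theorem}\label{thm:mem}
Let $0<\epsilon\le10^{-9}$, $2\le r\le1/\lambda$ and $r/\sqrt\epsilon\le\min\{d,T\}$. Suppose that a randomized learner uses $M$ bits and, on every $r$-admissible sequence of length $T$, has $\Reg\le\epsilon T$ with probability at least $2/3$. Then
\[
M=\Omega\Big(dr\Big(\frac1{\sqrt\epsilon}+\ln\frac1{\lambda r}\Big)\Big).
\]
\end{theorem}

Since $\OPT\le T/2$, Theorem~\ref{thm:main}(a) with $\delta=1/3$ and Theorem~\ref{thm:mem} give the following.

\begin{corollary}\label{cor}
Let $0<\epsilon\le10^{-9}$, $2\le r\le\min\{1/\lambda,\sqrt\epsilon d\}$ and $T\ge\frac{32}{\lambda\epsilon}\ln\frac2\epsilon$. Suppose that $r\le\lambda^{-0.99}$ or $\epsilon\le1/\ln^2r$. Up to an additive $O(\ln T)$, the least number of bits that ensures $\Reg\le\epsilon T$ with probability $2/3$ on all $r$-admissible sequences is
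\[
\Theta\big(dr(\epsilon^{-1/2}+\ln(1/\lambda))\big).
\]
\end{corollary}

\noindent\textbf{Remark}: The rank condition printed by \citet{Gao13} is $32r\lambda\epsilon^{-2}\log(2dT/\delta)$. The concentration lemma on which it rests has no factor $\lambda$, and we compare with the condition that lemma gives. For the true losses and words of logarithmic length, the factor $\lambda$ is impossible. Indeed, fix a small $\epsilon$ and take $r=\sqrt\epsilon d$, $\lambda=d^{-2}$ and $T=d^3$. For large $d$ the printed condition allows rank one, while Theorem~\ref{thm:mem} requires $\Omega(d^2)$ bits.

\medskip
Our last result, proved in Section~\ref{pf:add}, concerns the additive term.

\begin{theorem}\label{thm:add}
For every learner, with no restriction on memory, and every $T\ge2$, there is a $1$-admissible sequence on which $\E[\Reg]=\Omega\big(\lambda^{-1}\ln(1+\lambda(T-1))\big)$.
\end{theorem}

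For $T=1+\lceil1/(\lambda\epsilon)\rceil$ we have $\epsilon\,\OPT\le1/\lambda$. Thus, for small $\epsilon$, the additive term in the expected bound of Theorem~\ref{thm:main}(a) is optimal up to a constant. Moreover, taking $\epsilon=1/(\lambda T)$ shows that the minimax expected regret is $\Theta(\lambda^{-1}\ln(\lambda T))$ for $\lambda T\ge2$. Logarithmic growth in $T$ is classical under strong convexity \citep{HAK07}. The point here is the dependence on $\lambda$, for which \citet{Gao13} mention $\lambda^{-3}$.

\section{Proofs}\label{sec:pf}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

We analyze in turn the compression step, the tree and the class summary.

\begin{lemma}\label{lem:comp}
The output $\widehat A$ of $\textsc{Compress}(A,q,h)$ is PSD, has rank at most $q$, and has the same trace as $A$. It can be written as $\widehat A=A+W+V$ with $\E W=0$, $\|W\|\le\theta$ and $\|V\|\le h\theta$. Given $\theta$ and $h$, it is stored in $O(dq\ln(2/h))$ bits.
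\end{lemma}
\begin{proof}
We have $\E n_i=\nu_i/\theta$, $|n_i-\nu_i/\theta|\le1$ and $\sum_in_i=q$. This gives the claims on the rank, the trace, and $W=\sum_i(\theta n_i-\nu_i)\bv_i\bv_i^\top$.

Next, Step 2 terminates almost surely. For fixed unit vectors $\ba,\bb$, Hoeffding's inequality gives $\Pr[\ba^\top(\widehat Z-Z)\bb>2g\sqrt d]\le e^{-8d}$ in each attempt. The matrix $Z$ has at most $d$ columns, so both unit spheres have $1/4$-nets of size at most $9^d$. The spectral norm is at most twice the maximum over these nets, and $4g\sqrt d=h/9$. An attempt therefore fails with probability at most $81^de^{-8d}<1/2$.

Put $\xi=h/9$ and $K=\diag(n_i)$, and let $\widetilde Z$ have columns $n_i\widehat Z_i/|\widehat Z_i|$. Since $\|ZK^{-1}\|=1$, $n_i\ge1$ and $\big||\widehat Z_i|-n_i\big|\le\xi$,
\[
\|\widetilde Z-\widehat Z\|=\Big\|\widehat ZK^{-1}\diag\Big(\frac{n_i(n_i-|\widehat Z_i|)}{|\widehat Z_i|}\Big)\Big\|\le\frac{(1+\xi)\xi}{1-\xi}\le2\xi .
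\]
So $\|\widetilde Z-Z\|\le3\xi$, and $V=\theta(\widetilde ZK^{-1}\widetilde Z^\top-ZK^{-1}Z^\top)$ has norm at most $\theta(6\xi+9\xi^2)\le h\theta$.

Finally, $\widehat Z_i/g$ is an integer vector of norm at most $72n_i\sqrt d/h$. Together with $n_i$, it takes $O(d\ln(2n_i/h))=O(dn_i\ln(2/h))$ bits. Summing over $i$ proves the last claim.
\end{proof}

\begin{lemma}\label{lem:tree}
Fix unit vectors $\bu_1,\dots,\bu_N$ and a vector $\w$, and let $R=\sum_i\bu_i\bu_i^\top$. The tree uses $O(d\tau+\ln(2+N))$ bits. Its output $\widehat R$ is PSD, with rank $O(\tau)$ and trace at most $N$. There is a random variable $X\ge0$ with $\E e^X\le3$ such that
\[
|(\widehat R-R)\w|\le\frac{8N}\tau\sqrt{1+X}\,|\w| .
\]
\end{lemma}
\begin{proof}
A live node $(\ell,m)$ has $m=\lfloor N/2^\ell\rfloor$. Hence, for each $j\ge0$, at most one live node has $m\in[2^j,2^{j+1})$. Since $m\le2\tau^2\le\tau^4$, we have $q_m\le2\tau m^{-1/4}$. By Lemma~\ref{lem:comp}, the live nodes have total rank $O(\tau)$ and take $\sum_jO(d\tau2^{-j/4}(j+1))=O(d\tau)$ bits. The current leaf takes $O(d\tau)$ bits, and its sampled index and $N$ take $O(\ln(2+N))$ bits. By induction every node at level $\ell$ has trace $2^\ell$, so $\tr\widehat R\le N$.

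For the error bound we may assume $N\ge1$ and $|\w|=1$. By telescoping, $\widehat R-R$ is the sum of the matrices $W+V$ of the complete nodes and the sampling errors of the complete leaves, minus the terms $\bu_i\bu_i^\top$ of the incomplete leaf. For fixed $m$, the complete nodes $(\ell,m)$ satisfy
\[
\sum\nolimits_\ell2^\ell\le2N/m,\qquad\sum\nolimits_\ell4^\ell\le4N^2/(3m^2).
\]
The norms of the matrices $V$ therefore sum to at most $(2N/\tau)\sum_mm^{-7/4}\le5N/\tau$. A leaf that has begun but is incomplete has $\ell\ge1$ and $N>\tau^22^\ell$, so it contributes at most $N/\tau^2$.

Order the complete nodes so that children precede parents. The sampling errors and the matrices $W$, applied to $\w$, are then martingale differences. Call their sum $\z$. A sampling error vanishes if $\ell=0$, and otherwise it has norm at most $2^\ell$ and belongs to a node with $m>\tau^2$. The squared bounds on the differences thus sum to at most
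\[
\frac{4N^2}3\Big(\sum_{m>\tau^2}m^{-2}+\frac1{\tau^2}\sum_{m\ge1}m^{-3/2}\Big)\le\frac{16N^2}{3\tau^2}=:b^2 .
\]
Put $X=|\z|^2/(4b^2)$. By \eqref{eq:pin}, $\Pr[X>x]\le2e^{-2x}$, so $\E e^X\le3$. Altogether,
$|(\widehat R-R)\w|\le(N/\tau)(6+5\sqrt X)\le(8N/\tau)\sqrt{1+X}$.
\end{proof}

\begin{lemma}\label{lem:sum}
Suppose a summary has been given a fixed nonempty list of instances with mean $\bc$ and covariance matrix $S$, where $r(S,\lambda)\le r$. Fix a vector $\w$. We always have $|\ch|\le1$ and $0\preceq\Sh\preceq4I$. Moreover, there are a random symmetric matrix $F$, a random variable $X\ge0$ with $\E e^X\le3$, and an event of probability at least $1-\rho\delta/2$ on which
\[
|\ch-\bc|\le2\rho,\qquad\|\Sh-S-F\|\le9\rho,\qquad F\succeq-\frac\lambda8I,\qquad|F\w|\le\frac{k\lambda}\tau\sqrt{1+X}\,|\w| .
\]
\end{lemma}
\begin{proof}
Let $\x'_1,\dots,\x'_n$ be the instances received by the copy $j$ in use. Let $\bc'$ and $S'$ be their mean and covariance matrix.

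\emph{Thinning.} The map $\Phi(\x)=(\x,\x\x^\top,|\x|^2)$ sends the unit ball to a set of Euclidean diameter at most $3$. Our event is that the averages of $\Phi$ over the received instances and over the whole list differ by at most $\rho$. This is certain if $j=0$.

If $j\ge1$, the list contains $m\ge Q$ complete blocks. Restricting the list to blocks $2,\dots,m$ changes its average by at most $6/Q$. Ignoring a possible sample from block $m+1$ changes the sample average by at most $3/Q$. The remaining difference is a sum of $m-1$ independent centered terms of norm at most $3/(m-1)$. By \eqref{eq:pin} with $b^2=18/Q$, it exceeds $\rho/2$ with probability at most $2e^{-Q\rho^2/144}\le\rho\delta/2$. Since $9/Q\le\rho/2$, the event has the stated probability. On it,
\begin{equation}\label{eq:thin}
|\bc'-\bc|\le\rho,\qquad\|S'-S\|_F\le3\rho,\qquad|\tr S'-\tr S|\le3\rho .
\end{equation}

\emph{Rounding.} Each $\ch_{(i)}$ has norm at most $1$ and is within $\rho$ of the exact mean $\bc'_{(i)}$ of $\x_1',\dots,\x_i'$. This proves the claims on $\ch$. The usual covariance recursion gives $nS'=\sum_i\z_i\z_i^\top$, where $\z_1=\mathbf0$ and $\z_i=\sqrt{(i-1)/i}\,(\x'_i-\bc'_{(i-1)})$. We have $|\z_i|,|\zh_i|\le2$ and $\|\zh_i\zh_i^\top-\z_i\z_i^\top\|_*\le4\rho$.

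Step $i$ removes $\mu_i$ times a projection, which has rank $k$ whenever $\mu_i>0$. Let $D$ be the sum of the removed matrices and $\Delta=\sum_i\mu_i$. Let $N$ and $R$ be as in Lemma~\ref{lem:tree} for the vectors sent to the tree. Then
\begin{equation}\label{eq:D}
0\preceq\rho R\preceq D\preceq\Delta I,\qquad\|D-\rho R\|\le\rho n,\qquad\rho N\le\tr D=k\Delta .
\end{equation}
Truncation does not increase the Frobenius norm, so $\|Y_n\|_F^2+\tr D\le4n$. This gives $\tr\Sh\le4$, and $\Sh$ is clearly PSD. In the same way, each factor has Frobenius norm at most $2Q$ before truncation. Truncation moves it by at most $\rho/(4Q)$, and so changes $YY^\top$ by at most $\rho$ in nuclear norm. Therefore
\begin{equation}\label{eq:dec}
nS'=Y_nY_n^\top+D+E_0,\qquad\|E_0\|_*\le5\rho n .
\end{equation}

\emph{The removed part.} Assume \eqref{eq:thin}. Let $P$ project onto the eigenvectors of $S$ with eigenvalue above $\lambda$. From $r(S,\lambda)\le r$ we get $\tr P\le2r$ and $\tr((I-P)S)\le2r\lambda$. By \eqref{eq:thin}--\eqref{eq:dec},
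\begin{align*}
k\Delta=\tr(PD)+\tr((I-P)D)&\le2r\Delta+n\tr((I-P)S')+5\rho n\\
&\le2r\Delta+n\big(2r\lambda+8\rho+3\rho\sqrt{2r}\big)\le2r\Delta+3r\lambda n .
\end{align*}
As $k\ge26r$, it follows that $\Delta\le\lambda n/8$.

Set $F=\rho(\widehat R-R)/n$. Since $\widehat R\succeq0$, we have $F\succeq-D/n\succeq-\lambda I/8$. The matrix $\Sh-S-F=(\rho R-D-E_0)/n+S'-S$ has norm at most $9\rho$. Conditionally on the thinning, the input of the tree is fixed, so Lemma~\ref{lem:tree} supplies $X$. The last claim follows because $\rho N/n\le k\lambda/8$ on our event.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
\emph{Memory.} At most four copies exist at a time. In each, the truncated sum and the factor $Y_n$ take $O(dk\ln(Q/\rho))$ bits. The tree takes $O(d\tau+\ln(Q/\rho))$ bits, because $N\le4Q^2/\rho$. The iterate takes $O(d\ln(1/\rho))$ bits. The counters and sampled positions take $O(\ln T)$ bits, and $\beta$ is determined by the count of active rounds. Since $\ln(Q/\rho)=O(\ln(1/\lambda)+\sqrt{\Lambda/\epsilon})$, the memory bound follows.

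\emph{One round.} Renumber the active rounds as $s=1,\dots,T'$. Let $\beta_s$ be the value of $\beta$ used in round $s$, and put $\ell_s=\cL_s(\w_s)$. Apply Lemma~\ref{lem:sum} with $\w=\w_*$ to the summary used in this round, obtaining $F_s$ and $X_s$. Call the round \emph{bad} if the event of the lemma fails.

Fix $\bu\in\{\mathbf0,\w_*\}$, let $\bv$ be the minimizer in Algorithm~\ref{alg}, and put $\e=\bv-\bu$, so that $|\e|\le2\lambda^{-1/2}$. We have
\begin{align*}
\ell_s-\cL_s(\bv)&\le\nabla\cL_s(\w_s)^\top(\w_s-\bv)\le\frac\kappa{\beta_s}\ell_s+\frac{\beta_s}2|\w_s-\bv|^2,\\
\cL_s(\bv)-\cL_s(\bu)&\le\nabla\cL_s(\bv)^\top\e-\frac\lambda2|\e|^2,\\
\nabla\Lh_s(\bv)^\top\e&\le\frac{\beta_s}2\big(|\w_s-\bu|^2-|\e|^2-|\w_s-\bv|^2\big).
\end{align*}
The first line uses convexity and $|\nabla\cL_s|^2\le2\kappa\cL_s$, the second uses strong convexity, and the third is the optimality condition for $\bv$. With $\ah=y_s(\x_s-\ch)$, the gradient error is
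\[
\mathbf g=\nabla\Lh_s(\bv)-\nabla\cL_s(\bv)=(\Sh-S_s+\ah\ah^\top-\ba_s\ba_s^\top)\bv-(\ah-\ba_s).
\]
In every round $|\mathbf g|\le10\lambda^{-1/2}$, so $-\mathbf g^\top\e\le20/\lambda$. If the round is not bad, then $|\mathbf g-F_s\bv|\le(9\rho+8\rho)\lambda^{-1/2}+2\rho\le19\rho\lambda^{-1/2}$, and hence
\[
-\mathbf g^\top\e\le\frac{38\rho}\lambda-\e^\top F_s\e-\e^\top F_s\bu\le\frac{38\rho}\lambda+\frac\lambda4|\e|^2+\frac2\lambda|F_s\bu|^2 .
\]
Thus the error of the tree enters only through its square, and only on the fixed vector $\bu$.

Truncation gives $|\w_{s+1}|\le|\bv|$ and $|\w_{s+1}-\bv|\le\rho/\bar\beta$, so $|\w_{s+1}-\bu|^2\le|\e|^2+2\rho/(\bar\beta\sqrt\lambda)$. Adding these inequalities and using $\beta_{s+1}\le\min\{\beta_s+\lambda/2,\bar\beta\}$, we obtain for both choices of $\bu$
\begin{equation}\label{eq:step}
\Big(1-\frac\kappa{\beta_s}\Big)\ell_s-\cL_s(\bu)\le\frac{\beta_s}2|\w_s-\bu|^2-\frac{\beta_{s+1}}2|\w_{s+1}-\bu|^2+\cE_s ,
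\end{equation}
where
\[
\cE_s=\frac{39\rho+20\,\mathbb I[s\text{ is bad}]}\lambda+\frac{2\lambda k^2}{\tau^2}(1+X_s)|\w_*|^2 .
\]

\emph{The total error.} Let $\cE=\sum_s\cE_s$. By Markov's inequality, with probability at least $1-\delta/2$ there are at most $\rho T'$ bad rounds. By convexity, the average $\bar X$ of the $X_s$ satisfies $\E e^{\bar X}\le3$, so $\bar X\le\Lambda$ with probability at least $1-\delta/2$. When both hold, \eqref{eq:basic} gives
\begin{equation}\label{eq:E}
\cE\le\frac{59\rho T'}\lambda+\frac{4\Lambda k^2}{\tau^2}\lambda T'|\w_*|^2\le\Big(\frac{590\rho}{\lambda^2}+\frac{8\Lambda k^2}{\tau^2}\Big)\OPT\le\frac\epsilon8\,\OPT .
\end{equation}
The same bound holds for $\E\cE$, since $\E\bar X\le\ln3$ and the expected number of bad rounds is below $\rho T'$. The inequalities below hold on every run and are linear in $\cE$, so they yield both forms of the theorem.

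\emph{Part (a).} Summing \eqref{eq:step} with $\bu=\mathbf0$ gives $\sum_{s\le m}\ell_s\le m+2\cE$ for all $m\le T'$. The numbers $p_s=\kappa/\beta_s-\epsilon/4$ are nonincreasing, lie in $[0,1/2]$, and vanish once $\beta_s=\bar\beta$. Summation by parts and comparison with an integral give
\[
\sum_sp_s\ell_s\le\sum_sp_s+\cE\le\frac12+\frac{2\kappa}\lambda\ln\frac{\bar\beta}{2\kappa}+\cE .
\]
Summing \eqref{eq:step} with $\bu=\w_*$ now yields
\[
\Big(1-\frac\epsilon4\Big)\sum_s\ell_s\le\OPT+2\cE+\frac\kappa\lambda+\frac12+\frac{2\kappa}\lambda\ln\frac2\epsilon\le\OPT+2\cE+\frac{14}\lambda\ln\frac2\epsilon .
\]
Part (a) follows from \eqref{eq:E}, because $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$ and $1-\epsilon/4\ge7/8$.

\emph{Part (b).} Summing \eqref{eq:step} with $\bu=\w_*$ and using $\beta_s\ge\beta_1\ge2\kappa$ gives
\[
\Reg\le\frac{\kappa\,\OPT}{\beta_1-\kappa}+\frac{\beta_1^2B^2}{2(\beta_1-\kappa)}+2\cE .
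\]
Let $\beta^\circ=\kappa+\sqrt{\kappa^2+2\kappa TL^*/B^2}$. If $\beta_1=\beta^\circ$, the first two terms sum to at most $\beta^\circ B^2\le2\kappa B^2+B\sqrt{2\kappa TL^*}$. If $\beta_1=\bar\beta<\beta^\circ$, the first term is at most $\epsilon\,\OPT/2$. The second is increasing in $\beta_1\ge2\kappa$, so it is still at most $\beta^\circ B^2$. In both cases \eqref{eq:E} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:mem}}\label{pf:mem}

We hide random signs in the negative instances and recover them from the learner's classifiers. The accounting is the standard one for indexing and augmented indexing, which \citet{CW09} used for streaming linear algebra.

\paragraph{The Reduction.}
Let $n=\lfloor d/2\rfloor$. In this subsection $k$ is an integer, chosen below, with $k+1\le n$ and $2k+2\le T/2$. We work in $\R\times\R^k\times\R^n\subseteq\R^d$ and write $\pi(\bv)$ for the last component of $\bv$. Let $\bb_{ij}$, for $i\le k$ and $j\le J$, be independent and uniform in $\{\pm n^{-1/2}\}^n$.

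The sequence begins with $2k$ negative instances that depend on these vectors. Let $\sigma$ be the learner's state after them. For a target $(i,j)$, the sequence continues in a way that depends only on $(i,j)$ and the vectors $\bb_{i'j'}$ with $j'<j$. The continuation has at most two more negative instances, followed by copies of a positive instance $\sqrt\lambda\,\q$ with $|\q|=1$. The positive class thus has zero covariance.

The negative instances will have mean zero. If their covariance matrix is $\lambda G$, every active round has loss $f(\sqrt\lambda\,\w)$, where
\[
f(\bv)=\tfrac12(1-\q^\top\bv)^2+\tfrac12\bv^\top(I+G)\bv .
\]
Let $\bar\bv$ be the average of $\sqrt\lambda\,\w_t$ over the active rounds, of which there are at least $T/2$. By convexity, with probability at least $2/3$,
\begin{equation}\label{eq:succ}
f(\bar\bv)\le\min f+2\epsilon .
\end{equation}
We shall show that, outside an event of probability $0.01$, \eqref{eq:succ} implies
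\begin{equation}\label{eq:decode}
|\pi(\bar\bv)/s+\bb_{ij}|\le1/4\quad\text{for some }s>0 .
\end{equation}
Under \eqref{eq:decode}, the signs of $-\pi(\bar\bv)$ and $\bb_{ij}$ agree in at least a $15/16$ fraction of the coordinates. So a random coordinate of $\bb_{ij}$ is predicted with probability at least $(2/3-0.01)\cdot15/16>0.6$ from $\sigma$, the random string and the vectors with $j'<j$.

Condition on the random string and apply the chain rule for mutual information over $j$. Since the signs are independent, $M$ is at least the sum, over all $nkJ$ signs, of the information that $\sigma$ carries about that sign given the vectors with smaller $j$. Fano's inequality and the concavity of the binary entropy $H_2$ then give
\begin{equation}\label{eq:info}
M\ge(1-H_2(0.4))\,nkJ .
\end{equation}

\paragraph{The First Term.}
Here many small eigenvalues share the effective rank. Take $J=1$, $g=32\sqrt\epsilon$ and $k=\lfloor r/(2g)\rfloor$. Write $\bb_l=\bb_{l1}$ and $\ba_l=(0,\e_l,\bb_l)$, where $\e_l$ is a standard basis vector. The negative instances are $\pm\sqrt{\lambda gk}\,\ba_l$ for $l\le k$. Their squared norm is $2\lambda gk\le\lambda r\le1$. Every prefix covariance matrix therefore has trace at most $\lambda r$, and the sequence is $r$-admissible. We have $G=gA$ with $A=\sum_l\ba_l\ba_l^\top$.

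For target $i$, take $\q=(0,\e_i,\mathbf0)$, so that $G\q=g\ba_i$. The minimizer of $f$ is
\[
\bv_*=\alpha(I+G)^{-1}\q=\alpha\big(\q-g\ba_i+g^2(I+G)^{-1}A\ba_i\big),\qquad\alpha=\frac1{1+\q^\top(I+G)^{-1}\q}\ge\frac12 .
\]
The middle component of $A\ba_i$ has expected squared norm $4+(k-1)/n\le5$. The last component is $2\bb_i+\sum_{l\ne i}\bb_l\bb_l^\top\bb_i$. Given $\bb_i$, it has mean $(2+(k-1)/n)\bb_i$ and total variance at most $(k-1)/n$. Hence $\E|A\ba_i|^2\le15$, and $|A\ba_i|\le40$ with probability at least $0.99$.

Since $f$ is $1$-strongly convex, \eqref{eq:succ} gives $|\bar\bv-\bv_*|\le2\sqrt\epsilon$. Then
\[
\Big|\frac{\pi(\bar\bv)}{\alpha g}+\bb_i\Big|\le40g+\frac{4\sqrt\epsilon}g=1280\sqrt\epsilon+\frac18\le\frac14 .
\]
This is \eqref{eq:decode}, and \eqref{eq:info} yields $M=\Omega(dr/\sqrt\epsilon)$.

\paragraph{The Second Term.}
Here a few directions must be remembered to many digits. Let $k=\lfloor r\rfloor-1$ and $\gamma=10^{-3}$, and let $J$ be the largest integer with $\gamma^{2J}\ge8000\lambda r$. If $J<1$, then $\ln(1/(\lambda r))=O(1)$ and the first term suffices. Otherwise $J=\Omega(\ln(1/(\lambda r)))$.

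Let $P$ have columns $P_l=\sum_{j\le J}\gamma^j\bb_{lj}$, and put $\ba_l=(0,\e_l,P_l)$. The first negative instances are $\pm\ba_l/2$ for $l\le k$. For target $(i,j)$, define
\[
\p=\sum\nolimits_{j'\ge j}\gamma^{j'-j}\bb_{ij'},\qquad\z=(1,\mathbf0,\p),\qquad\widetilde\ba=\ba_i-\gamma^j\z .
\]
The vector $\widetilde\ba$ involves only the $\bb_{ij'}$ with $j'<j$. Append the negative instances $\pm\widetilde\ba/2$, and take $\q=(1,\mathbf0,\mathbf0)$. All instances have norm at most $1$, and the negative ones span at most $k+1\le r$ dimensions. So the sequence is $r$-admissible. Also
\[
G\succeq\frac{\ba_i\ba_i^\top+\widetilde\ba\widetilde\ba^\top}{4(k+1)\lambda}\succeq\frac{\gamma^{2j}}{8r\lambda}\z\z^\top\succeq1000\,\z\z^\top .
\]

Both $|P_l|$ and $|\p-\bb_{ij}|$ are at most $1/999$. For $l\ne i$, the column $P_l$ is independent of $\p$ and has i.i.d.\ centered coordinates. Hence $\E|P^\top\p|^2\le(1+k/n)(1000/999)^2/999^2<10^{-5}$. Thus $|P^\top\p|^2\le10^{-3}$ with probability at least $0.99$, which we now assume.

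Let $f_1\le f$ be obtained from $f$ by replacing $G$ with $1000\,\z\z^\top$. Put $\mu=1/(10^{-3}+|\p|^2)$ and $\alpha=1/(2+\mu)$. Minimizing first over the last component shows that $f_1$ has minimizer $\bv^1=(\alpha,\mathbf0,-\alpha\mu\p)$, with
\[
2f_1(\bv^1)=(1-\alpha)^2+\alpha^2(1+\mu).
\]
The vector $\bv^0=\alpha(1,P^\top\p/|\p|^2,-\p/|\p|^2)$ is orthogonal to $\z$ and to every $\ba_l$, so $G\bv^0=\mathbf0$. Therefore
\[
2f(\bv^0)-2f_1(\bv^1)=\alpha^2\Big(\frac1{|\p|^2}-\mu+\frac{|P^\top\p|^2}{|\p|^4}\Big)\le\frac{\alpha^2}{|\p|^4}\cdot0.002\le0.002 .
\]
Under \eqref{eq:succ} we have $f_1(\bar\bv)\le f(\bv^0)+2\epsilon$, and strong convexity of $f_1$ gives $|\bar\bv-\bv^1|^2\le0.003$. Since $\alpha\mu\ge1/4$,
\[
\Big|\frac{\pi(\bar\bv)}{\alpha\mu}+\bb_{ij}\Big|\le4\sqrt{0.003}+\frac1{999}<\frac14 .
\]
So \eqref{eq:decode} holds, and \eqref{eq:info} yields $M=\Omega(dr\ln(1/(\lambda r)))$. The two bounds together prove the theorem. \qed

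\subsection{Proof of Theorem~\ref{thm:add}}\label{pf:add}

We use the van Trees inequality \citep{GL95}. Suppose $p$ has an absolutely continuous prior density that vanishes at the ends of its interval and has Fisher information $\mathcal J$. Then any estimator $\widehat\psi$ of a smooth function $\psi(p)$, based on $n$ Bernoulli$(p)$ samples, satisfies
\[
\E(\widehat\psi-\psi(p))^2\ge\frac{(\E\psi'(p))^2}{n\,\E[1/(p(1-p))]+\mathcal J}.
\]

Draw $p$ from the squared-cosine density on $[\lambda/8,\lambda/4]$. Then $\mathcal J=256\pi^2/\lambda^2$ and $1/(p(1-p))\le11/\lambda$. The first example is $(\mathbf0,-1)$. The others are $(\xi_t\e_1,+1)$, where, independently given $p$, $\xi_t=-1$ with probability $p$ and $\xi_t=\sqrt\lambda$ otherwise. Every such sequence is $1$-admissible.

Given $p$, the expected loss of an active round is $\lambda$-strongly convex, with minimizer $\psi(p)\e_1$, where
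\[
\psi(p)=\frac{(1-p)\sqrt\lambda-p}{2\lambda+(1-\lambda)p}.
\]
The numerator is at least $\sqrt\lambda/2$ and the denominator is at most $3\lambda$. Hence
\[
-\psi'(p)\ge\frac1{3\lambda}+\frac{1-\lambda}{18\lambda^{3/2}}\ge\frac1{18\lambda^{3/2}} .
\]
Now $\OPT\le\sum_t\cL_t(\psi(p)\e_1)$, and $\w_t$ depends only on $t-2$ samples and the learner's own randomness. Therefore
\[
\E[\Reg]\ge\frac\lambda2\sum_{t=2}^T\E\big(\e_1^\top\w_t-\psi(p)\big)^2\ge\frac1{648}\sum_{n=0}^{T-2}\frac1{11\lambda n+256\pi^2}=\Omega\Big(\frac{\ln(1+\lambda(T-1))}\lambda\Big).
\]
Some fixed sequence attains at least this average. \qed

\section{Conclusion}\label{sec:con}

For the pairwise square loss and data in arbitrary order, relative error $\epsilon$ is attainable with $O(dr(\epsilon^{-1/2}+\ln(1/\lambda)))$ bits and a few counters, and with an optimal additive error that does not grow with the horizon. The memory is optimal in the range of Corollary~\ref{cor}. When $r$ is close to its maximum $1/\lambda$ and $\epsilon$ exceeds $1/\ln^2r$, our bounds still differ by an additive $O(dr\ln r)$. Closing this gap is open, as is the memory needed against an adversary who reacts to the classifiers. This study is theoretical, and a fast implementation with an empirical evaluation is left for future work.

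\end{document}
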